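# PROBABILITIES AS SIMILARITY-WEIGHTED BELIEFS

Claude

*Autonomous unpublished manuscript*

A predictor uses one database to assign probabilities to three or more states in many problems. Suppose that the order of cases is irrelevant, that a sample from one problem moves each probability there toward the sample frequency, and that its effect on a state's probability elsewhere is at most a fixed multiple of its effect there. Provided that no two problems always receive the same belief, these conditions characterize a network formula. On every finite set of problems, each belief averages a prior, the problem's own cases, and the beliefs in other problems, with limited negative weights allowed. Similarity then adjusts to the data, and beliefs converge to conditional frequencies as cases are replicated. If beliefs must also be continuous in the problem, such a predictor exists on the line but not on the plane.

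## 1. INTRODUCTION

A LOAN OFFICER HAS TO FORECAST whether a loan will be repaid on time, repaid late, or never repaid. She has a file of past loans. Case $j$ consists of a description $x_j$ of the borrower and an outcome $\omega_j$. Few past borrowers, if any, have the description $x$ of the present applicant. Billot, Gilboa, Samet, and Schmeidler (2005, hereafter BGSS) axiomatize the forecast

$$p(x)=\frac{\sum_j s(x,x_j)\,\delta_{\omega_j}}{\sum_j s(x,x_j)},\tag{1}$$

where $s$ is a positive similarity function and $\delta_\omega$ is the point mass at $\omega$. Their main axiom, concatenation, places the belief given two databases together between the beliefs given each.

BGSS hold the applicant fixed. The officer, however, serves all applicants with one file, and (1) then has two unattractive features. Suppose that the file contains 100 small firms, of which 50 defaulted, and 100 large firms, of which 10 defaulted. Let similarity be $1$ within a group and $1/2$ across groups. Her default probabilities are $11/30$ and $7/30$. They remain so however often this experience is repeated, so she never learns the true rates. Next, let her observe 300 more large firms, of which 70 default. This is just what she predicted, and her forecast for large firms does not move. Yet her forecast for small firms falls to $9/30$.

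How should she reason by analogy if she wishes to avoid these features? The weight of an analogous case will have to depend on what else is in the file. BGSS identify similarity that is learned from the data as lying outside their theory, and they point out that their axioms leave the similarity function unrestricted.

We impose three axioms. The order of cases does not matter. A sample from problem $z$ moves the probability of each state *in $z$* toward its sample frequency. Finally, the effect of that sample on the probability of a state in another problem is bounded by a multiple of its effect in $z$. Suppose that there are at least three states and that no two problems always receive the same belief. We show that the axioms hold if and only if, on every finite set of problems, beliefs solve a system

$$p(x)=\frac{a(x)+\sum_{j:x_j=x}\delta_{\omega_j}+\sum_z r(x,z)\,p(z)}{|a(x)|+\#\{j:x_j=x\}+\sum_z r(x,z)}.\tag{2}$$

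Here $a(x)$ is a vector of fictitious prior observations, $|a(x)|$ is their total, and $r(x,z)$ is the strength of the analogy from $x$ to $z$. These parameters obey a connectedness condition and a bound on negative analogies. Thus the officer borrows her *beliefs* about similar problems, and those beliefs are formed in the same way.

The axioms also determine how the weight of each case changes as data accumulate, and they imply convergence to conditional frequencies. When analogies are never negative, the similarity function must be the Green function of a random walk. After normalization it satisfies multiplicative transitivity, which BGSS mention as a property of exponential similarity.

The last result identifies a limit to this kind of reasoning. With three or more states, no predictor can satisfy the first and third axioms, learn conditional frequencies, and be continuous in two real attributes. A continuous, translation-invariant predictor on $\mathbb R^d$ who satisfies all three axioms must compress the attributes into a single linear score. With one attribute, or with two states and attributes in a cube, learning and continuity are compatible with all three axioms.

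Eichberger and Guerdjikova (2010) and Hamze Bajgiran and Owhadi (2021) extend the BGSS representation, and Billot, Gilboa, and Schmeidler (2008) give conditions for exponential similarity. Gilboa, Lieberman, and Schmeidler (2006) and Argenziano and Gilboa (2019) let the agent fit the similarity function within a given weighted-average formula. Here the dependence on the data is derived. For a single problem, our result reduces to the rule of Johnson (1932), and one step of the proof is his argument as presented by Zabell (1982). The passage from state-by-state restrictions to linearity follows Aczél and Wagner (1980) and McConway (1981).

The formulas themselves are familiar. With nonnegative weights, (2) has the form of the opinion model of Friedkin and Johnsen (1990) and of label propagation (Zhu, Ghahramani, and Lafferty (2003)). With symmetric similarity, formula (4) below is linear Bayes prediction (Hartigan (1969)), also known as kriging. For the connection between positive weights and potential theory, see Matheron (1986) and Dellacherie, Martínez, and San Martín (2014). Our contribution is to derive these formulas without assuming a network, linearity, a loss function, or a statistical model.

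The impossibility result also has relatives. Laplacian learning degenerates in two or more dimensions (Nadler, Srebro, and Zhou (2009)). Links between hitting points and one-dimensionality have been studied for Lévy processes (Kesten (1969)) and for symmetric energy forms (Hinz and Teplyaev (2015), Hino (2025)). Our axioms supply neither independent increments nor symmetry, and the proof uses neither.

## 2. MODEL AND RESULTS

Let $\Omega=\{1,\dots,n\}$ be the set of states, with $n\ge3$ unless otherwise stated, and let $\Delta$ be the simplex over $\Omega$. Superscripts denote coordinates. For $v\in\mathbb R^\Omega_+$, write $|v|=\sum_\omega v^\omega$. For a number $t$, write $t^+$ and $t^-$ for its positive and negative parts.

Let $X$ be a nonempty set of *problems*. A *case* is an element of $X\times\Omega$. A *database* is a finite, possibly empty, sequence of cases. It is *over* $A\subset X$ if all its problems lie in $A$. A *sample from $z$* is a nonempty database over $\{z\}$. Concatenation is denoted by $D\circ E$, and $kE$ consists of $k$ copies of $E$.

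The *record* of $x$ in $D$ is the vector $I_D(x)\in\mathbb Z_+^\Omega$ that counts the outcomes observed in $x$. Put $N_D(x)=|I_D(x)|$ and, when this is positive, $f_D(x)=I_D(x)/N_D(x)$.

A *predictor* assigns a belief $p_D(x)\in\Delta$ to each database and problem. Two distinct problems are *confounded* if they receive the same belief given every database. Consider the following axioms.

INVARIANCE: *Reordering the cases of $D$ leaves $p_D$ unchanged.*

LOCAL CONCATENATION: *For every $D$, every sample $E$ from $z$, and every $\omega$, there is $\lambda\in(0,1)$ such that $p^\omega_{D\circ E}(z)=\lambda p^\omega_D(z)+(1-\lambda)f^\omega_E(z)$.*

MEDIATION: *For every $x$ and $z$ there is a number $K$ such that, for every $D$, every sample $E$ from $z$, and every $\omega$,*
$$|p^\omega_{D\circ E}(x)-p^\omega_D(x)|\le K\,|p^\omega_{D\circ E}(z)-p^\omega_D(z)|.$$

Local Concatenation retains the averaging property of (1) only where no analogy is involved. It allows $\lambda$ to vary with the state.

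Mediation expresses the idea that evidence about $z$ bears on $x$ through what it teaches about $z$. If new loans to large firms hardly alter the officer's default probability for large firms, they should hardly alter it for small ones. The axiom does not specify the direction of the effect. We call the predictor *positive* if the two differences in the axiom never have opposite signs.

We also use the following property.

LEARNING: *For all $D$ and $E$, and every $x$ that appears in $E$, $p_{D\circ kE}(x)\to f_E(x)$ as $k\to\infty$.*

Let $A$ be finite, and consider $a:A\to\mathbb R^\Omega_+$ and $r:A\times A\to\mathbb R$ with $r(x,x)=0$. The pair $(a,r)$ is *anchored* if, for each $x$, there is a path $x=z_0,\dots,z_l$, $l\ge0$, with $r(z_i,z_{i+1})\ne0$ for $i<l$ and $a(z_l)\ne0$. It is a *network* if, in addition,
$$a^\omega(x)\ge\sum_z r(x,z)^-\qquad\text{for all }x\text{ and }\omega.$$

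THEOREM 1: *For a predictor $p$, the following are equivalent.*

(i) *It satisfies Invariance, Local Concatenation, and Mediation, and no two problems are confounded.*

(ii) *For every nonempty finite $A\subset X$ there is a network $(a,r)$ on $A$ such that, for all $D$ over $A$ and all $x\in A$,*

$$p_D(x)=\frac{a(x)+I_D(x)+\sum_{z\in A}r(x,z)\,p_D(z)}{|a(x)|+N_D(x)+\sum_{z\in A}r(x,z)}.\tag{3}$$

*When these hold, the network on $A$ is unique, the denominators are positive, and (3) has a unique solution. The predictor satisfies Learning, and it satisfies Mediation with $K=1$. It is positive if and only if $r\ge0$ in all these networks.*

For a positive predictor, (3) describes a search of memory. At problem $x$ she recalls one of its actual cases, recalls one of its fictitious cases, or moves by association to another problem $z$. These alternatives have weights $1$ for each actual case, $a^\omega(x)$ for fictitious outcome $\omega$, and $r(x,z)$. Her belief is the distribution of the first outcome recalled.

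The next result recovers a similarity function on all of $X$. It allows confounded problems.

THEOREM 2: *Let $p$ satisfy Invariance, Local Concatenation, and Mediation. There is a unique $s:X\times X\to\mathbb R$ such that, for every $D=((x_j,\omega_j))_j$,*

$$p_D(x)=p_\emptyset(x)+\sum_j s(x,x_j)\big(\delta_{\omega_j}-p_D(x_j)\big).\tag{4}$$

*The unique solution of (4) is*

$$p_D(x)=p_\emptyset(x)+\sum_j s_D(x,x_j)\big(\delta_{\omega_j}-p_\emptyset(x_j)\big),\tag{5}$$

*where $s_\emptyset=s$, $s_D(z,z)>0$, and*

$$s_{D\circ(z,\omega)}(x,w)=s_D(x,w)-\frac{s_D(x,z)\,s_D(z,w)}{1+s_D(z,z)}.\tag{6}$$

*If $p$ is positive, then $h(x,z)=s(x,z)/s(z,z)$ lies in $[0,1]$ and satisfies $h(x,w)\ge h(x,z)h(z,w)$.*

For a positive predictor with a constant prior, (5) mixes the prior with a similarity-weighted frequency. The similarity $s_D$ depends on the database. By (6), a case from $z$ discounts the part of the analogy between $x$ and $w$ that runs through $z$. If $s>0$ is replaced by $\varepsilon s$, then $s_D=\varepsilon s+O(\varepsilon^2)$ for fixed $D$. The relative weights in (1) are therefore the limit in which every case is weak evidence.

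Under (6), similarity responds to which problems were observed, but not to their outcomes. Replacing Local Concatenation by Learning allows the outcomes to matter as well. An *averaging rule* on a finite set $A$ consists of $b\in\mathbb R_+^\Omega$ and $P:A\to\mathbb R$ with

$$|b|+\sum_zP(z)=1,\qquad b^\omega\ge\sum_zP(z)^-\quad\text{for all }\omega.\tag{7}$$

These conditions say exactly that $b+\sum_zP(z)q_z\in\Delta$ for all choices of $q_z\in\Delta$.

THEOREM 3: *Let $p$ satisfy Invariance, Mediation, and Learning. Fix a finite set $A$, a problem $x\notin A$, and the records of all problems outside $A$. There is a unique averaging rule on $A$ such that, for every $D$ with these records,*

$$p_D(x)=b+\sum_{z\in A}P(z)\,p_D(z).\tag{8}$$

When $X$ is finite, take $A=X\setminus\{x\}$. The weights that $x$ gives to other problems may then depend on the record of $x$, and on nothing else.

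Now let $X$ be a metric space. The predictor is *continuous* if $p_D(\cdot)$ is continuous for each $D$. When $X=\mathbb R^d$, it is *stationary* if adding the same vector to $x$ and to all problems in $D$ leaves $p_D(x)$ unchanged.

THEOREM 4: *Let $X$ be a separable metric space. Let $p$ be continuous and satisfy Invariance, Mediation, and at least one of Local Concatenation and Learning.*

(a) *For all $D_1,\dots,D_m$ and every Lipschitz map $\Phi:[0,1]^{mn}\to\mathbb R^2$, the set $\{\Phi(p_{D_1}(x),\dots,p_{D_m}(x)):x\in X\}$ has Lebesgue measure zero.*

(b) *Every subset of $X$ homeomorphic to a closed disc contains two confounded problems. Hence, if $X$ has such a subset, no continuous predictor satisfies Invariance, Mediation, and Learning.*

(c) *If $X=\mathbb R^d$ and $p$ is stationary and satisfies Local Concatenation, then $p_\emptyset$ is constant and $s(x,z)=\sigma(v\cdot(x-z))$ for some vector $v$ and function $\sigma$.*

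For example, plot each possible applicant by her probabilities of late payment and of default. By (a), the plot has no area, whatever the database and however many attributes are measured.

One attribute poses no difficulty. On $\mathbb R$, take a constant prior and $s(x,z)=e^{-|x-z|}$. For $z_1<\dots<z_m$, put $\theta_i=e^{-(z_{i+1}-z_i)}$ and $\theta_0=\theta_m=0$. The inverse of the matrix $(s(z_i,z_j))$ is tridiagonal. Its entries next to the diagonal are $-\theta_i/(1-\theta_i^2)$, and its row sums are
$$(1+\theta_{i-1})^{-1}+(1+\theta_i)^{-1}-1>0.$$
Multiplying (4) by this inverse gives (3) with $r\ge0$. Thus (4) defines a continuous, positive predictor that satisfies all four axioms. By contrast, (b) excludes the similarity $e^{-\|x-z\|}$ for every norm on $\mathbb R^d$, $d\ge2$, since under (4) it would confound no two problems.

### *Limitations*

Mediation is a substantive assumption. Formula (1) generally violates it, so the BGSS theorem is not a special case of ours. A Bayesian may violate it too, because a sample that leaves one posterior mean unchanged can still discriminate among hypotheses. Theorem 4 can accordingly be read as showing that violations are unavoidable for an order-independent, continuous learner with two attributes. Like BGSS, we do not treat deductive reasoning.

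The assumption $n\ge3$ is needed for the impossibility result. The Appendix ends with a continuous two-state predictor on $[0,1]^d$, for arbitrary $d$, that satisfies all four axioms. Continuity is needed as well, since applying Laplace's rule to each problem separately satisfies the four axioms on any $X$.

Finally, the axioms restrict the form of the similarity function and fix its updating, but they do not select the initial network.

## APPENDIX: PROOFS

Under Invariance, a database can be identified with its records. We begin with three lemmas, and then prove Theorems 3, 2, 1, and 4 in that order.

LEMMA 5: *Assume Invariance and Local Concatenation. For every $D$ and $z$ there is a unique $\tau_D(z)>0$ such that, for all samples $E$ from $z$,*
$$p_{D\circ E}(z)=\frac{\tau_D(z)p_D(z)+I_E(z)}{\tau_D(z)+N_E(z)}.$$

PROOF: Let $q(Y)$ be the belief in $z$ after the counts $Y\in\mathbb Z_+^\Omega$ are added to its record in $D$.

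*Step 1: A Comparison.* If $q^\omega(Y)<t<q^\omega(Y')$ and $t$ is rational, then

$$Y^\omega-t|Y|<Y'^\omega-t|Y'|.\tag{9}$$

Indeed, choose an integer vector $Z$ that exceeds $Y'$ in every coordinate and has $Z^\omega=t|Z|$. Put $Z'=Y+Z-Y'$. If (9) fails, then $Z'^\omega\ge t|Z'|$. Local Concatenation gives $q^\omega(Y+Z)<t<q^\omega(Y'+Z')$, although the two arguments are equal. By continuity, when $q^\omega(Y)<q^\omega(Y')$, the weak form of (9) holds for all $t\in[q^\omega(Y),q^\omega(Y')]$.

*Step 2: A Fixed Sample Size.* Fix $N\ge1$. By (9), on $\{|Y|=N\}$ we may write $q^\omega(Y)=g_\omega(Y^\omega)$. Let $i\ne j$ and $k<N$. Compare the counts $(k+1,0)$ and $(k,1)$ for states $(i,j)$, with the remaining observations on a third state. Since probabilities sum to one,
$$g_i(k+1)-g_i(k)=g_j(1)-g_j(0).$$
All increments are therefore equal, and $q(Y)=\alpha+\beta Y$ with $\alpha\ge0$. For a state with $q^\omega(0)<1$ we have $g_\omega(0)\le q^\omega(0)<g_\omega(N)<1$. Hence $\beta>0$ and $\alpha\ne0$. So there is $a_N\ge0$, with $\tau_N=|a_N|>0$, such that $q(Y)=(a_N+Y)/(\tau_N+N)$ whenever $|Y|=N$.

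*Step 3: Completion.* Fix $Y$, $\omega$, and $N>|Y|$. Put
$$\pi=q^\omega(Y),\qquad \pi_N=\frac{a_N^\omega+Y^\omega}{\tau_N+|Y|},\qquad t_k=\frac{a_N^\omega+k}{\tau_N+N}\quad(0\le k\le N).$$
If $t_k>\pi$, Step 1 gives $Y^\omega-t_k|Y|\le k-t_kN=\tau_Nt_k-a_N^\omega$, that is, $t_k\ge\pi_N$. Likewise, $t_k<\pi$ implies $t_k\le\pi_N$. Thus no $t_k$ lies strictly between $\pi$ and $\pi_N$.

We have $t_0\le\pi_N\le t_N$, where the first inequality is strict unless $\pi_N=0$ and the second is strict unless $\pi_N=1$. As the $t_k$ are less than $1/N$ apart, $|\pi-\pi_N|\le1/N$. Hence
$$q(Y)=\lim_{N\to\infty}\frac{a_N+Y}{\tau_N+|Y|}\qquad\text{for every }Y.$$
In particular, $a_N/\tau_N\to q(0)$. Pass to a subsequence on which $\tau_N\to\tau\in[0,\infty]$. Local Concatenation, applied to $Y=\delta_\omega\ne q(0)$, excludes $\tau=0$ and $\tau=\infty$. This gives the formula, and the same $Y$ gives uniqueness. *Q.E.D.*

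LEMMA 6: *Assume Invariance, Mediation, and either Local Concatenation or Learning. For all $D$ and $z$ there is a unique function $h_D(\cdot,z)$ such that*

$$p_{D'}(x)-p_D(x)=h_D(x,z)\big(p_{D'}(z)-p_D(z)\big)\tag{10}$$

*whenever $D'$ and $D$ have the same records outside $z$. It does not depend on the record of $z$. Moreover, $h_D(z,z)=1$ and $-1/2\le h_D\le1$, and $h_D(x,z)=1$ implies $p_D(x)=p_D(z)$.*

PROOF: Fix the records outside $z$. Let $q(Y)$ and $\tilde q(Y)$ be the beliefs in $z$ and in $x$ when $z$ has record $Y$. For $Z\ge Y,Y'$, Mediation gives
$$|\tilde q^\omega(Y)-\tilde q^\omega(Y')|\le K|q^\omega(Y)-q^\omega(Z)|+K|q^\omega(Z)-q^\omega(Y')|.$$
By Lemma 5 or Learning, these $q(Z)$ are dense in $\Delta$. Letting $q(Z)\to q(Y)$ shows that $\tilde q^\omega=\varphi_\omega(q^\omega)$ for a Lipschitz function $\varphi_\omega$, which extends to $[0,1]$. By density, $\sum_\omega\varphi_\omega(q^\omega)=1$ for all $q\in\Delta$.

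Put $\psi_\omega=\varphi_\omega-\varphi_\omega(0)$. Using a third state for the remaining probability, we get $\psi_i(t)+\psi_j(t')=\psi_i(t+t')$ for $i\ne j$ and $t+t'\le1$. The $\psi_i$ therefore coincide and are additive. Being continuous, they are linear. Thus $\tilde q=\beta+hq$ for a vector $\beta$ and a number $h$.

This map sends $\Delta$ into $\Delta$, so $\beta^\omega\ge h^-$ and $|\beta|=1-h$. Hence $-1/(n-1)\le h\le1$, and $h=1$ forces $\beta=0$. *Q.E.D.*

LEMMA 7: *Let $A$ be finite. For each $x\in A$, let $(b(x),P(x,\cdot))$ be an averaging rule with $P(x,x)=0$, and suppose that $(b,P)$ is anchored. Then $q=b+Pq$ has a unique solution, which lies in $\Delta^A$. For each $z$ there is a function $h(\cdot,z)$ such that every $q'$ satisfying the equations at all $x\ne z$ obeys*
$$q'(x)-q(x)=h(x,z)\big(q'(z)-q(z)\big).$$
*Moreover, $|h|\le1$ and $\sum_xP(z,x)h(x,z)<1$, and $h\ge0$ if $P\ge0$.*

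PROOF: By (7) and $n\ge3$,

$$\sum_z|P(x,z)|=1-|b(x)|+2\sum_zP(x,z)^-\le1-|b(x)|/3.\tag{11}$$

Consider the Markov chain with transition probabilities $|P(x,z)|$, killed with the remaining probability. Anchoring implies that it is killed almost surely. So $\sum_tP^t$ converges absolutely, and iteration of $q\mapsto b+Pq$ converges to a unique solution. The iteration preserves $\Delta^A$.

Put $h(z,z)=1$. For $x\ne z$, let $h(x,z)$ be the sum of the products of entries of $P$ along all paths from $x$ that end at their first visit to $z$. Iterating the equations for $q'-q$ gives the stated identity. The number $|h(x,z)|$ is at most the chain's probability of reaching $z$. Likewise, $\sum_xP(z,x)h(x,z)$ is at most its probability of returning to $z$, which is less than one. *Q.E.D.*

PROOF OF THEOREM 3:

*Step 1: Two Problems.*

CLAIM: *Suppose that $p_D(z)\ne p_D(w)$ and that $D'$ differs from $D$ only in the record of $w$. Then $h_{D'}(\cdot,z)$ is a linear combination of $h_D(\cdot,z)$ and $h_D(\cdot,w)$.*

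The last two functions are linearly independent. Otherwise $h_D(z,w)h_D(w,z)=1$, and Lemma 6 gives $p_D(z)=p_D(w)$.

Suppose first that $v=p_{D'}(w)-p_D(w)\ne0$. By Learning and $n\ge3$, there is a sample $E$ from $z$ such that $u=p_{D\circ E}(z)-p_D(z)$ is not a multiple of $v$. Pass from $D$ to $D'\circ E$ once through $D'$ and once through $D\circ E$. By (10), there are vectors $u'$ and $v'$ such that, for all $x$,
$$h_D(x,w)\,v+h_{D'}(x,z)\,v'-h_D(x,z)\,u=h_{D\circ E}(x,w)\,u'.$$
If the three functions on the left were independent, both $u$ and $v$ would be multiples of $u'$, a contradiction.

If $v=0$, change the record of $w$ to obtain $D''$ with $p_{D''}(w)\ne p_D(w)$. By density and (10), the change in beliefs can be so small that $p_{D''}(z)\ne p_{D''}(w)$. Apply the preceding case to $(D,D'')$ and to $(D'',D')$, noting that $h_{D''}(\cdot,w)=h_D(\cdot,w)$. This proves the Claim.

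*Step 2: A Dimension Bound.* The theorem is trivial for empty $A$, so let $A=\{z_1,\dots,z_m\}$. Let $W$ be the space of functions on $X$ spanned by all differences $p^\omega_D-p^\omega_{D'}$, where $D$ and $D'$ have the fixed records outside $A$. We show that $\dim W\le m$.

Choose $E$ in which all the $z_i$ appear, with distinct frequency vectors. Given $D$, obtain $D^{i,k}$ by replacing the records of $z_{i+1},\dots,z_m$ with their records in $kE$. Then $D^{m,k}=D$, whereas $D^{0,k}$ does not depend on $D$. Let $V_k$ be the span of the $m$ functions $h_{D^{0,k}}(\cdot,z_j)$.

By Learning, for all large $k$ and every $i$, the beliefs $p_{D^{i,k}}(z_j)$, $j>i$, are distinct. The Claim and induction on $i$ give $h_{D^{i,k}}(\cdot,z_j)\in V_k$ for all $j>i$. By (10), $p_D^\omega-p^\omega_{D^{0,k}}\in V_k$. Any finite subset of $W$ therefore lies in a single $V_k$, and $\dim W\le m$.

*Step 3: Completion.* By Learning, the profiles $(p_D(z))_{z\in A}$ are dense in $\Delta^A$. Restriction to $A$ thus maps $W$ onto $\mathbb R^A$, and by Step 2 it is a bijection. Let $g_z\in W$ be the function that agrees on $A$ with the indicator of $z$, and put $P(z)=g_z(x)$.

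Every $g\in W$ satisfies $g(x)=\sum_zP(z)g(z)$. Hence $b=p_D(x)-\sum_zP(z)p_D(z)$ does not depend on $D$. Density of the profiles gives both (7) and uniqueness. *Q.E.D.*

PROOF OF THEOREM 2: Define $s_D(x,z)=h_D(x,z)/\tau_D(z)$ and $s=s_\emptyset$. By Lemmas 5 and 6,

$$p_{D\circ(z,\omega)}(x)=p_D(x)+\frac{s_D(x,z)}{1+s_D(z,z)}\big(\delta_\omega-p_D(z)\big).\tag{12}$$

*Step 1: Updating Similarity.* Let $c=(z,\omega)$. Adding $c$ leaves $h_D(\cdot,z)$ unchanged and raises $\tau_D(z)$ by one. This gives (6) for $w=z$.

Let $w\ne z$, and suppose that $e=\delta_\omega-p_D(z)\ne0$. Since $n\ge3$, there is $c'=(w,\omega')$ such that $e'=\delta_{\omega'}-p_D(w)$ is independent of $e$. Let $\lambda(x)$ and $\kappa(x)$ be the fractions in (12) for adding $c$ and $c'$ to $D$. Let $\lambda'(x)$ be the fraction for adding $c$ to $D\circ c'$, and $\kappa'(x)$ that for adding $c'$ to $D\circ c$. Invariance gives
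$$\lambda e+\kappa'\big(e'-\lambda(w)e\big)=\kappa e'+\lambda'\big(e-\kappa(z)e'\big).$$
Hence $\lambda'=\lambda-\lambda(w)\kappa'$ and $\kappa'=\kappa-\kappa(z)\lambda'$. (These equations are a form of the discrete Darboux system; see Bobenko and Suris (2008).)

Eliminate $\lambda'$ and multiply by $1+s_D(w,w)$. The result is
$$\kappa'(x)\big(1+t(w)\big)=t(x),\qquad\text{where } t(x)=s_D(x,w)-\lambda(x)s_D(z,w).$$
At $x=w$ this gives $(1-\kappa'(w))(1+t(w))=1$. So $t=\kappa'/(1-\kappa'(w))=s_{D\circ c}(\cdot,w)$, which is (6).

Suppose instead that $p_D(z)=\delta_\omega$. Let $T$ be the transformation on the right of (6), and let $\tilde c=(z,\tilde\omega)$ with $\tilde\omega\ne\omega$. The case already proved gives
$$Ts_{D\circ c}=s_{D\circ c\circ\tilde c}=s_{D\circ\tilde c\circ c}=TTs_D.$$
The map $T$ is one-to-one on functions with positive $(z,z)$ entry: one recovers that entry first, then row and column $z$, and then the rest. Thus (6) holds here too.

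*Step 2: The Formulas.* Work on a finite set containing the relevant problems. Write $S$ and $S_D$ for the matrices of $s$ and $s_D$, and regard $N_D$ as a diagonal matrix. We claim that $M_D=\mathrm{Id}+SN_D$ is invertible and that

$$M_DS_D=S,\qquad M_Dp_D=p_\emptyset+SI_D.\tag{13}$$

This is clear for $D=\emptyset$. Assume it for $D$, and add $c=(z,\omega)$. Let $e_z$ be the unit column vector, $u=S_De_z$, and $R=\mathrm{Id}+ue_z^\top$. Then $R^{-1}=\mathrm{Id}-ue_z^\top/(1+s_D(z,z))$. Since $M_Du=Se_z$, we have $M_{D\circ c}=M_DR$. Equations (6) and (12) read
$$S_{D\circ c}=R^{-1}S_D,\qquad p_{D\circ c}=R^{-1}(p_D+u\delta_\omega),$$
with $\delta_\omega$ a row vector. So (13) follows by induction.

The second equation in (13) is (4). The first gives $M_D^{-1}=\mathrm{Id}-S_DN_D$, and hence (5). Applying (4) to a single case $(z,\omega)$ with $\delta_\omega\ne p_\emptyset(z)$ shows that $s$ is unique.

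Finally, $p$ is positive if and only if all the $s_D$ are nonnegative. After $k$ cases from $z$, (6) gives
$$s_D(x,w)=s(x,w)-\frac{k\,s(x,z)s(z,w)}{1+k\,s(z,z)}.$$
Letting $k\to\infty$ proves the inequality for $h$. *Q.E.D.*

LEMMA 8: *Assume Invariance, Local Concatenation, and Mediation. Let $A$ be a finite set, no two of whose members are confounded. Then $A$ is contained in a finite set on which the matrix of $s$ is invertible, and Learning holds for databases over $A$.*

PROOF: Choose a finite $A'\supset A$ such that every two members of $A$ receive different beliefs given some database over $A'$. Work with matrices on $A'$. If $D$ has exactly $k$ cases from each problem in $A'$, then $S_D=S_k:=(\mathrm{Id}+kS)^{-1}S$.

For such $D$, (5) shows that $p_D^\omega(x)$ is a constant plus $\sum_zS_k(x,z)I_D^\omega(z)$. Each $I_D^\omega(z)$ can independently be $0$ or $k$. As probabilities lie in $[0,1]$,
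$$\sum_z|kS_k(x,z)|\le1.$$

Let $\Pi$ be a limit point of $kS_k$. Since $kS_kS=kSS_k=S-S_k$ and $S_k\to0$, we have $\Pi S=S\Pi=S$. The range of $\Pi$ lies in that of $S$, so $\Pi^2=\Pi$ and the two matrices have equal rank. The diagonal of $\Pi S=S$ says that $\sum_x\Pi(z,x)h_\emptyset(x,z)=1$. Because $-1<h_\emptyset\le1$ and $\sum_x|\Pi(z,x)|\le1$, the matrix $\Pi$ is stochastic.

In an idempotent stochastic matrix, the column of a transient state is zero. But $S\Pi=S$ has no zero column. Thus $A'$ is partitioned into recurrent classes, and $\Pi=UV$, where the columns of $U$ are the indicators of the classes and the rows of $V$ are their stationary distributions. It follows that $S=UGV$ with $G=VSU$. By equality of ranks, $G$ is invertible.

Members $x,z$ of one class have equal rows in $S$. Then $h_\emptyset(x,z)=1$, so their priors are equal. By (4), their beliefs agree for every database over $A'$. Hence $A$ extends to a set $A''$ with exactly one member of each class. On $A''$, the matrix of $s$ is $G$ times a positive diagonal matrix, so it has an inverse $L$. For $D$ over $A''$, (13) becomes

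$$(L+N_D)\,p_D=Lp_\emptyset+I_D.\tag{14}$$

Replace $D$ by $D\circ kE$, divide by $k$, and let $k\to\infty$. Beliefs are bounded, so Learning follows. *Q.E.D.*

PROOF OF THEOREM 1: Assume (i). By Lemma 8, $p$ satisfies Learning. Its restriction to a finite set $A$ therefore confounds no problems. Applied to this restriction, Lemma 8 shows that the matrix $S$ on $A$ is invertible, and (14) holds with $L=S^{-1}$. Put $a=Lp_\emptyset$, $\rho(x)=L(x,x)$, and $r(x,z)=-L(x,z)$ for $z\ne x$.

Apply Theorem 3 to $x$ and $A\setminus\{x\}$, with all other records empty, to obtain $(b(x),P(x,\cdot))$. Compare (8) with row $x$ of (14). Density of the belief profiles gives
$$a(x)=\rho(x)b(x),\qquad r(x,z)=\rho(x)P(x,z).$$
Thus $L=\operatorname{diag}(\rho)(\mathrm{Id}-P)$, and
$$1=(LS)(x,x)=\rho(x)\,s(x,x)\Big(1-\sum_zP(x,z)h_\emptyset(z,x)\Big).$$
The last factor is nonnegative by (11) and Lemma 6, so $\rho(x)>0$.

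If anchoring failed at $x$, the problems reachable from $x$ would form a closed set on which $P$ is stochastic. Then $\mathrm{Id}-P$ would be singular, which it is not. By (7), $(a,r)$ is a network and $\rho(x)=|a(x)|+\sum_zr(x,z)$. So (14) is (3).

Assume (ii), and put $\rho(x)=|a(x)|+\sum_zr(x,z)$. This is at least $(1-1/n)|a(x)|+\sum_zr(x,z)^+$, which is positive by anchoring. For each $D$, Lemma 7 applies to
$$b(x)=\frac{a(x)+I_D(x)}{\rho(x)+N_D(x)},\qquad P(x,z)=\frac{r(x,z)}{\rho(x)+N_D(x)}.$$
Hence (3) has a unique solution, and Invariance holds. A sample $E$ from $z$ changes only the equation at $z$, so Mediation holds with $K=1$. Subtracting the two equations at $z$ gives
$$\tau\big(p_{D\circ E}(z)-p_D(z)\big)=I_E(z)-N_E(z)p_{D\circ E}(z),$$
where $\tau=(\rho(z)+N_D(z))(1-\sum_xP(z,x)h(x,z))>0$. This implies Local Concatenation. Learning is immediate from (3), and it rules out confounded problems.

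By Theorem 3, the displayed $b(x)$ and $P(x,\cdot)$ are determined by $p$ for each record of $x$. Comparing the records $\delta_1$ and $\delta_2$ determines $\rho(x)$. The empty record then determines $a$ and $r$.

If $r\ge0$ in all the networks, $p$ is positive by Lemma 7. Conversely, if $p$ is positive, then $S_k=(L+k\,\mathrm{Id})^{-1}\ge0$, and $k^2S_k(x,z)\to r(x,z)$ for $x\ne z$. *Q.E.D.*

PROOF OF THEOREM 4: We first prove (a) under Learning. Let $B$ be a finite set containing the problems of $D_1,\dots,D_m$. List the functions $p_{D_i}^\omega$ as $u_1,\dots,u_M$. Let $F=\Phi(u_1,\dots,u_M)$, and let $\Lambda$ be a Lipschitz constant of $\Phi$ for the Euclidean norms.

For $z\notin B$, apply Step 3 of the proof of Theorem 3 to $B\cup\{z\}$, with all other records empty. Denote the resulting function $g_z$ by $g(\cdot,z)$. It is a linear combination of differences of probabilities given databases over $B\cup\{z\}$, so it is continuous. It equals $1$ at $z$ and $0$ on $B$, and $|g|\le1$ by (11).

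*Step 1: A Random Walk.* Let $T\subset X\setminus B$ be a finite set on which $F$ is one-to-one. For $x\in T$, let $(b(x),P(x,\cdot))$ be the averaging rule of Theorem 3 on $(T\cup B)\setminus\{x\}$, with all other records empty. Put $\mu(x)=\sum_wP(x,w)^-$, so that $|b(x)|\ge3\mu(x)$.

Consider the walk on $T$ with transition probabilities $Q(x,w)=P(x,w)^+$. At $x$ it is killed with probability
$$\kappa(x)=|b(x)|-\mu(x)+\sum_{w\in B}P(x,w)^+.$$
It has three properties.

First, (7) and (8) give $u_i\ge Qu_i$ on $T$. Set $u_i=0$ after killing. Then each $u_i$, evaluated along the walk, is a supermartingale with values in $[0,1]$.

Second, the walk is killed almost surely. Otherwise it has a recurrent class on which $\kappa=0$. There $b=0$, $\mu=0$, and $P$ puts no weight on $B$, so $u_i=Qu_i$. Each $u_i$ is then constant on the class. The class has at least two members because $Q(x,x)=0$, contrary to the choice of $T$.

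Third, for $x,z\in T$,

$$\Pr\nolimits_x(\text{the walk visits }z)\ge1-2\big(1-g(x,z)\big).\tag{15}$$

To see this, put $v=1-g(\cdot,z)$, which lies in $[0,2]$, vanishes at $z$, and equals $1$ on $B$. For $x\ne z$, (8) implies $g(x,z)=\sum_wP(x,w)g(w,z)$. Therefore
$$v(x)=|b(x)|+\sum_wP(x,w)v(w)\ge Qv(x)+|b(x)|-2\mu(x)+\sum_{w\in B}P(x,w)^+\ge Qv(x)+\frac{\kappa(x)}2.$$
By iteration, the probability of being killed before reaching $z$ is at most $2v(x)$. Together with the second property, this proves (15).

*Step 2: Choosing the Problems.* As $o$ runs through a countable dense subset of $X\setminus B$, the sets $Z=\{z\notin B:g(o,z)>3/4\}$ cover $X\setminus B$. It suffices to fix $o$ and show that $F(Z)$ is null.

Fix $\varepsilon\in(0,1/4)$ and a countable base $(U_i)$ of $X$. By continuity, $Z$ is the union of the sets
$$Z_i=\{z\in Z\cap U_i:\ g(x,z)>1-\varepsilon\text{ for all }x\in U_i\}.$$
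For $\eta>0$, let $Y_\eta$ consist of the points $y\ne F(o)$ such that some $F(Z_i)$ contains $y$ and also contains infinitely many points at distance greater than $2\eta$ from $y$. As $\eta\downarrow0$, these sets increase. Their union contains every uncountable $F(Z_i)$, apart from the point $F(o)$. So it omits only countably many points of $F(Z)$.

Take a maximal family $y_1,\dots,y_\ell$ in $Y_\eta$ with mutual distances at least $2\eta$. It is finite because $F$ is bounded. The outer measure of $Y_\eta$ is at most $4\pi\eta^2\ell$. For each $j$, choose $z_j$ and $z_j'$ in a common $Z_i$, with $F(z_j)=y_j$ and $\|F(z_j')-y_j\|>2\eta$. There are infinitely many choices for each $F(z'_j)$, so we can make $F$ one-to-one on $T=\{o,z_1,z_1',\dots,z_\ell,z_\ell'\}$.

*Step 3: Counting Visits.* Start the walk on $T$ at $o$, and divide its life into consecutive blocks. A new block begins whenever $F$ is at distance at least $\eta$ from its value at the beginning of the current block. Let $J$ be the number of blocks.

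For a supermartingale $(\xi_t)$ with values in $[0,1]$,
$$(1-\xi_{t+1})^2-(1-\xi_t)^2=(\xi_{t+1}-\xi_t)^2+2(1-\xi_t)(\xi_t-\xi_{t+1}).$$
The last term has nonnegative expectation, so $\mathbb E\sum_t(\xi_{t+1}-\xi_t)^2\le1$. Apply this to each $u_i$, sampled at the beginnings of blocks and at the killing time. We obtain
$$\eta^2(\mathbb EJ-1)\le\Lambda^2M.$$

For a lower bound, count the first visit to $z_j$, then the first return to $z_j$ after a subsequent visit to $z_j'$, and so on. By (15), the first visit occurs with probability at least $1/2$. Each further round trip occurs with conditional probability at least $(1-2\varepsilon)^2\ge1-4\varepsilon$. The expected count is thus at least $1/(8\varepsilon)$.

Within a block, any two values of $F$ are less than $2\eta$ apart. So a block contains at most one counted visit, over all $j$. Hence $\mathbb EJ\ge\ell/(8\varepsilon)$, and the outer measure of $Y_\eta$ is at most
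$$32\pi\varepsilon\,(\eta^2+\Lambda^2M).$$
Lebesgue outer measure is continuous along increasing sequences. Letting $\eta\downarrow0$ and then $\varepsilon\downarrow0$ proves (a) under Learning.

Under Local Concatenation, let $X'$ contain one problem from each class of problems that always receive the same belief. By Lemma 8, the restriction of $p$ to $X'$ satisfies Learning. Fix any finite set $B'$ containing the problems of $D_1,\dots,D_m$. To apply the result to $X'$, we must express beliefs given these databases through databases over $X'$.

Let $z\in B'$ have representative $z'\in X'$. For any $x$, apply the construction in Lemma 8 to $A'=\{x,z,z'\}$. It gives $S=UGV$ with $G$ invertible and $V$ of full row rank. By (12), the rows of $z$ and $z'$ in $S$ are equal, so these problems belong to the same recurrent class. Their columns are then proportional, and $h_\emptyset(x,z)=h_\emptyset(x,z')$.

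By (4), each $u_i$ is therefore a linear combination of a coordinate of $p_\emptyset$ and finitely many functions $h_\emptyset(\cdot,z')$, $z'\in X'$. By (10), each of these is a linear combination of probabilities given databases over $X'$. Extend $\Phi$ to a Lipschitz map on $\mathbb R^M$ by composing it with the projection onto the cube. Then $F$ has the form in (a) for databases over $X'$, and $F(X)=F(X')$ is null.

*Step 4: Discs.* Identify the given subset with the closed unit disc, and suppose that it contains no confounded problems. The functions $p_D^\omega$ separate its points. By the Stone–Weierstrass theorem, there is a map $F$ as in (a), with $\Phi$ polynomial, such that $\|F(x)-x\|\le1/2$ on the disc.

For $\|y\|\le1/2$, the map $x\mapsto x-F(x)+y$ sends the disc into itself. By Brouwer's theorem it has a fixed point, at which $F(x)=y$. This contradicts (a). Since Learning rules out confounded problems, (b) follows.

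*Step 5: Stationarity.* By continuity and stationarity, the classes of problems that always receive the same belief are the cosets of a closed subgroup $H$ of $\mathbb R^d$. Let $H_0$ be the largest linear subspace contained in $H$. The group $H\cap H_0^\perp$ is discrete. If $H_0^\perp$ had dimension at least two, a small disc in it would contradict (b). Hence $H$ contains a hyperplane $v^\perp$.

Stationarity makes $p_\emptyset$ constant and, by uniqueness of $s$, makes $s(x,z)$ a function of $x-z$. By (12), $s(\cdot,z)$ is constant on the cosets of $H$. This proves (c). *Q.E.D.*

REMARK: *For $n=2$ and every $d$, there is a continuous predictor on $[0,1]^d$ that satisfies Invariance, Local Concatenation, Mediation, and Learning.*

PROOF: We use a higher-power gradient penalty, as studied by El Alaoui et al. (2016). Let $O$ be an open ball containing the cube, and let $\gamma>\max(d,2)$. Functions in the Sobolev space $W^{1,\gamma}(O)$ are continuous. Let $p_D^1$ be the minimizer in this space of the strictly convex, coercive functional
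$$J_D(u)=\int_O\big(\|\nabla u\|^\gamma+(u-\tfrac12)^2\big)+\sum_j\big(u(x_j)-\delta^1_{\omega_j}\big)^2.$$
Truncation shows that $0\le p_D^1\le1$, and Invariance is clear. Adding $kE$ adds $k\sum_xN_E(x)(u(x)-f^1_E(x))^2$ to the functional, up to a constant. Comparison with a smooth function interpolating these frequencies gives Learning.

Fix $D$ and $z$. Let $u_t$ minimize $J_D$ subject to $u(z)=t$, and put $V(t)=J_D(u_t)$. The function $V$ is convex, with unique minimizer $t_0=p^1_D(z)$. Adding constants to $u_{t_0}$ shows that $V(t)-V(t_0)=O((t-t_0)^2)$. After a sample $E$ from $z$, the new belief is $u_t$, where $t$ minimizes $V(t)+N_E(z)(t-f^1_E(z))^2$. This $t$ is strictly between $t_0$ and $f_E^1(z)$ if they differ, and equals them otherwise. Local Concatenation follows.

Finally, let $c=t-t'>0$, $u=u_t$, and $v=u_{t'}$. Replace $(u,v)$ by $(u\vee v,u\wedge v)$, or by $(u\wedge(v+c),(u-c)\vee v)$. Each replacement preserves the values at $z$. At almost every point it keeps or exchanges the two gradients. At every point it preserves the sum of the two values and does not increase their distance. By convexity, it does not increase $J_D(u)+J_D(v)$. Uniqueness of the constrained minimizers gives $v\le u\le v+c$, which is Mediation with $K=1$. *Q.E.D.*
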